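# Decision-Making under Miscalibration: What Is Unlabeled Data Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk predictors that guide treatment are rarely calibrated exactly. Rothblum and Yona found the threshold with the least worst-case regret when only a bound on the calibration error is known. They asked how much could be gained from unlabeled data, which reveals how often each prediction is made.

We answer this question when the calibration error is below the therapeutic threshold $1/R\le 1/2$. Under maximum calibration error, the largest possible improvement is a factor of exactly 2. Under expected calibration error (ECE) it is exactly $R$. Our main result determines how much data the improvement requires. Under ECE, getting within $\varepsilon$ of the optimal regret takes $\Theta(\min\{R/\varepsilon^2,1/\varepsilon^3\})$ unlabeled samples. Thus one sample size suffices for all cost structures, but it is cubic in $1/\varepsilon$, even for predictors with three values. For $L_r$ calibration error the corresponding exponent is $\max\{2,1+2/r\}$.

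## 1 Introduction

A hospital that adopts a risk model has to turn its predictions into treatment decisions. If the model is calibrated, the best policy treats everyone whose predicted risk exceeds the *therapeutic threshold* $t$, which is determined by the costs of the two kinds of error. We take $t\le1/2$; the other case is the mirror image. The number $R=1/t$ measures the asymmetry of the costs: one true positive is worth $R-1$ false positives. In screening problems, $R$ is large.

Rothblum and Yona [RY22] study this decision when the calibration error is only known to be at most $\alpha$. They measure regret in Net Benefit [VE06] against the best threshold in hindsight. For $\alpha<t$, their optimal threshold is $t$ itself, with worst-case regret $\alpha/t$. This holds under both expected and maximum calibration error (ECE and MCE).

### 1.1 From unlabeled data to decisions

The worst case in [RY22] ranges over all distributions of the predictions. But the hospital can run the model on its own patients today, long before their outcomes are known. The concluding question of [RY22] is how, and by how much, this information changes the optimal decision.

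For intuition, take $t=0.05$ and ECE at most $0.04$. Suppose that 4% of patients receive the prediction 0 and the rest receive 1. All of the calibration error may lie in the small group, in which case thresholding at $t$ has regret $0.76$. Treating everyone has regret at most $0.04$. If instead every patient receives the prediction 0, thresholding at $t$ has no regret and treating everyone has regret 1. Only the distribution of the predictions separates these two cases.

We prove three results.

**(1) The form of the optimal rule.** When the distribution of the predictions is known, a randomly drawn threshold is optimal among all rules. Under MCE, one threshold with random tie-breaking suffices, and its regret has a closed form.

**(2) The exact room for improvement.** The regret of the threshold of [RY22] can be reduced by a factor of $R$ under ECE and a factor of 2 under MCE, and by no more. For the best distribution-free rule, these factors are $R$ and $3/2$.

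**(3) The sample complexity.** Our main result is a lower bound, with a matching algorithm, on the number of unlabeled samples needed to get within $\varepsilon$ of the optimum. In the worst case over $\alpha<t$, the orders are:

| Calibration error | For a given $R$ | Uniformly in $R$ |
|---|---|---|
| ECE | $\min\{R\varepsilon^{-2},\ \varepsilon^{-3}\}$ | $\varepsilon^{-3}$ |
| $L_r$, $1<r<2$ | $\min\{R^{2-r}\varepsilon^{-2},\ \varepsilon^{-1-2/r}\}$ | $\varepsilon^{-1-2/r}$ |
| $L_r$, $r\ge2$, and MCE | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

Two features of these bounds are unexpected. One individual can contribute $R-1$ to the Net Benefit, yet the sample size stays bounded as $R$ grows. Also, a distribution function on the line can be estimated from $\varepsilon^{-2}$ samples, yet the decision can require $\varepsilon^{-3}$. The cause is that the right decision for the lowest-risk patients depends on the precise size of a rare high-risk group, whose members can simply be treated. When $R\ge\varepsilon^{-3}$, the cubic lower bound holds even if the samples are labeled.

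**Fairness implications.** The rule that achieves $3/2$ under MCE is distribution-free. It therefore gives this guarantee simultaneously to every subgroup whose MCE is at most $\alpha$. Under ECE, there are two subgroups such that any common rule loses a factor of $R$ on one of them.

**Organization.** Section 2 gives the model and Section 3 describes the optimal rules. Sections 4 and 5 state the two theorems. Related work and remaining questions are in Sections 6 and 7. The appendices contain the proofs.

## 2 Preliminaries

**Risk predictors.** The *level sets* of a predictor are described by the distribution $\mu$ of its prediction $v$. We allow any finitely supported $\mu$ on $[0,1]$, so our upper bounds hold for every prediction grid. The *calibration curve* $y(v)\in[0,1]$ is the probability of a positive outcome given the prediction $v$.

**Decision rules.** A *rule* $q:[0,1]\to[0,1]$ gives the probability of treatment for each prediction. For $\theta\in\mathbb R$, the threshold rule is $h_\theta(v)=\mathbf 1[v>\theta]$. On a finite support, the nondecreasing rules are exactly the mixtures of threshold rules.

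### 2.1 Calibration

**Definition 1.** Fix $r\in[1,\infty]$ and $\alpha>0$. A curve $y$ is *admissible* for $\mu$ if $\|y(v)-v\|_{L_r(\mu)}\le\alpha$.

The cases $r=1$ and $r=\infty$ are ECE and MCE. Unless stated otherwise, we assume
$$0<\alpha<t\le 1/2 .$$
This is the range in which the guarantee $\alpha/t$ of [RY22] is better than the guarantee of 1 obtained by treating everyone.

### 2.2 Net Benefit and regret

The symmetric Net Benefit of [RY22] is $U(q)/t$, where
$$U(q)=\mathbb E_\mu[q(v)(y(v)-t)] .$$
We work with $U$, so an error of $\varepsilon$ in Net Benefit appears below as $\varepsilon t$. Define
$$\mathrm{Reg}_\theta(q;\mu)=\max_{y\text{ admissible}}\mathbb E_\mu[(h_\theta-q)(y-t)],\qquad \mathrm{Reg}(q;\mu)=\max_\theta \mathrm{Reg}_\theta(q;\mu).$$

## 3 From Distribution-Free Regret to Known Level Sets

The threshold of [RY22] minimizes $\sup_\mu\mathrm{Reg}(h_\theta;\mu)$. A decision maker who knows the level sets can instead attain
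$$\mathrm{OPT}(\mu)=\min_q\mathrm{Reg}(q;\mu).$$

**Lemma 1 (Random thresholds are optimal).** For every $r$ and $\mu$, some nondecreasing rule attains $\mathrm{OPT}(\mu)$.

The proof is in Appendix A.

Under MCE we can be explicit. The correct decision is uncertain only for predictions in $Z=(t-\alpha,t+\alpha)$. There, the largest possible gain and loss from treatment are
$$a(v)=\min\{1,v+\alpha\}-t,\qquad b(v)=t-\max\{0,v-\alpha\}.$$

**Lemma 2 (The optimal rule under MCE).** For $r=\infty$,
$$\mathrm{OPT}(\mu)=\max_{s\in[0,1]}\mathbb E_\mu\big[\min\{sa,(1-s)b\}\,\mathbf 1_Z\big].$$
This value is attained by a threshold in $Z$, with random tie-breaking, for which $\mathbb E_\mu[(1-q)a\mathbf 1_Z]=\mathbb E_\mu[qb\mathbf 1_Z]$.

The proof is in Appendix B.

## 4 Improving on the therapeutic threshold

The *competitive ratio* of a fixed rule $q$ is the least $C$ such that $\mathrm{Reg}(q;\mu)\le C\cdot\mathrm{OPT}(\mu)$ for every $\mu$. It is the largest factor by which unlimited unlabeled data can improve on $q$.

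**Theorem 1 (The value of the level sets).**

(a) For $r<\infty$, the rule $h_t$ has competitive ratio exactly $R$, and no rule has a smaller ratio.

(b) For $r=\infty$, the rule $h_t$ has competitive ratio exactly 2. The smallest ratio of any rule is exactly $3/2$.

The proof is in Appendix C.

**Remark (Large miscalibration).** When $t<\alpha\le1$, treating everyone has competitive ratio at most $\alpha/(\alpha-t)$, for every $r$. To see this, let $M$ be its regret on $\mu$, take any rule $q$, and put $x=\mathbb E_\mu[1-q]$. Withholding treatment saves at most $t$ per person, so $\mathrm{Reg}(q;\mu)\ge M-tx$. The admissible curve $y=\max\{v,\alpha\}$ gives $\mathrm{Reg}(q;\mu)\ge(\alpha-t)x$. Eliminating $x$ proves the claim.

## 5 Decision-making from an unlabeled sample

In practice the level sets have to be estimated. This leads to our main question:

*How many unlabeled samples does it take to do almost as well as a decision maker who knows $\mu$?*

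**Definition 2.** A *learner* knows $r,t,\alpha,\varepsilon$ and maps $n$ independent draws from $\mu$ to a rule $\hat q$, possibly at random. Let $n(\varepsilon)$ be the least $n$ for which some learner satisfies, for every $\mu$,
$$\Pr\big[\mathrm{Reg}(\hat q;\mu)\le\mathrm{OPT}(\mu)+\varepsilon t\big]\ge 9/10 .$$

Put
$$\bar r=\min\{r,2\},\qquad K=\min\{R,\ \varepsilon^{-1/\bar r}\},\qquad N=\frac{K^{2-\bar r}}{\varepsilon^2}.$$

**Theorem 2 (Unlabeled sample complexity).**

(a) There is an absolute constant $C$ such that $n(\varepsilon)\le CN$ for all $r\in[1,\infty]$, all $\alpha<t\le1/2$ and all $\varepsilon\in(0,1]$.

(b) Fix $r\in[1,\infty]$ and $\rho\in(0,1/8]$. There are $c,\varepsilon_0>0$, depending only on $r$ and $\rho$, such that $n(\varepsilon)\ge cN$ whenever $t\le1/2$, $\alpha=\rho t$ and $\varepsilon\le\varepsilon_0$.

The proof is in Appendix D. We outline it here for ECE with $R$ large.

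For the lower bound, consider a level set with prediction of order $t/\varepsilon$ and mass of order $\varepsilon$.

1. Choose its mass so that the calibration budget can pull its true risk down exactly to $t$.
2. If the mass is smaller by order $\varepsilon^2$, the same budget pulls the risk down to $t/2$. The possible regret from over-treatment then grows by order $\varepsilon$ in Net Benefit, and an optimal rule compensates by treating fewer low-risk patients.
3. Distinguishing the two masses requires order $\varepsilon^{-3}$ samples.

For the upper bound, the learner computes an optimal nondecreasing rule for the empirical level sets, which is a convex program. It then moves every patient up the ranking by order $\varepsilon$ before applying that rule. Treating more patients is cheap, and the shift absorbs the estimation errors that would otherwise be multiplied by $R$. The remaining error is of the kind that appears in the lower bound.

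The lower bound also extends to two variants of the problem.

**Proposition 3.** Assume the conditions of Theorem 2(b). The constants below depend only on $r$ and $\rho$.

(i) Suppose the learner also sees outcomes. Suppose that for every $\mu$ and admissible $y$, it must achieve $\max_\theta U(h_\theta)-U(\hat q)\le\mathrm{OPT}(\mu)+\varepsilon t$ with probability $9/10$. Then it needs $\Omega(\min\{N,R\})$ samples.

(ii) Let $r=1$ and $t\le1/4$. Finding, with probability $9/10$, a deterministic threshold whose $\mathrm{Reg}$ is within $\varepsilon t$ of the best deterministic threshold requires $\Omega(N)$ unlabeled samples.

The proof is in Appendix E.

## 6 Further Related Work

**Calibration and decisions.** The closest work is [RY22], from which we take the model, the benchmark and the question. We know of no earlier sample bound for that question. Kiyani et al. [KHPR25] fix the distribution of the predictions and maximize worst-case utility under moment constraints. Preciado [P26] develops that approach for control. Our objective is regret, for which the benchmark changes with the unknown curve. Hartline, Wu and Yang [HWY25] allow post-processing to use an unlabeled batch. They bound the worst-case loss in terms of distance to calibration, whereas we compete with the optimum for each $\mu$. Collina et al. [CLNR26] obtain a cubic sample complexity for learning multicalibrated predictors. That problem involves labels and a growing family of groups, while ours is hard with one population and three predicted values.

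**Treatment choice under ambiguity.** That minimax regret calls for randomized treatment is known from Manski [M07]. Policy learning under partial identification is studied in [KZ18, D21]. D'Adamo [D21] uses a separate interval of uncertainty at each covariate value, as MCE does, and observes that a best-in-class benchmark is harder to handle. The cubic rate here arises from a budget shared between level sets. Balsubramani and Freund [BF15] use unlabeled data in a minimax game for combining classifiers.

**Techniques.** The upper bound of 2 in Theorem 1(b) is a form of the known midpoint bound for interval regret problems [KZ06, MJC15]. Lemma 1 uses the classical pooling argument from isotonic regression. The final step of Theorem 2(b) is Le Cam's two-point method.

## 7 Discussion

For $\alpha<t$, ECE and MCE give the same distribution-free threshold and the same regret. Unlabeled data separates them. Under MCE it offers a small gain at the usual statistical rate. Under ECE it can offer a much larger gain, but approaching the optimum takes more data.

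Our bounds are tight in $\varepsilon$ and $R$. We have not determined the optimal dependence on $\alpha/t$ as this ratio tends to zero, or the sample complexity for $\alpha\ge t$. Definition 2 also asks that the rule actually deployed be good with high probability. If only the average of the rule over samples must be good, fewer samples might suffice.

## A Proof of Lemma 1

**Part 1: A dual formula.** For $r<\infty$, a *penalty* is a pair $(\phi_0,\phi)=(\lambda\alpha^r,\lambda|\cdot|^r)$ with $\lambda\ge0$. For $r=\infty$ there is a single penalty: $\phi_0=0$, with $\phi=0$ on $[-\alpha,\alpha]$ and $\phi=+\infty$ elsewhere. In every case $\phi$ is even and convex, and $\phi(0)=0$. Given a penalty, put
$$\psi(v,z)=\max_{y\in[0,1]}\{zy-\phi(y-v)\}.$$
Then
$$\mathrm{Reg}_\theta(q;\mu)=t\,\mathbb E_\mu[q-h_\theta]+\inf_{(\phi_0,\phi)}\Big\{\phi_0+\mathbb E_\mu\,\psi\big(v,h_\theta(v)-q(v)\big)\Big\}.\tag{1}$$
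For $r=\infty$ this is the definition. For $r<\infty$ it is Lagrangian duality for a finite-dimensional convex program, in which $y(v)=v$ satisfies the calibration constraint strictly.

We use three properties of $\psi$.

**(P1)** *For $z\ge0$, $\psi$ is nonnegative, convex in $z$, and nondecreasing in both arguments. Also $\psi(v,0)=0$.*

Only monotonicity in $v$ needs an argument. If $v\le v'$ and $y$ is a maximizer for $v$, then $y'=\min\{1,y+v'-v\}$ satisfies $y'\ge y$ and $|y'-v'|\le|y-v|$.

**(P2)** *For $x\in[0,1]$, we have $\psi(v,-x)=-v\gamma(v,x)$, where $\gamma\in[0,1]$ is nondecreasing in both arguments.*

The function $-\psi(v,-x)=\min_y\{xy+\phi(y-v)\}$ lies in $[0,v]$ and is nondecreasing in $x$. It is convex in $v$, being a partial minimum of a jointly convex function. Since it vanishes at $v=0$, its ratio to $v$ is nondecreasing in $v$. Set $\gamma(0,x)=0$.

**(P3)** *If $v\le v'$ and $z\le z'$, there are maximizers $y$ for $(v,z)$ and $y'$ for $(v',z')$ with $y\le y'$.*

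Suppose $y>y'$, and exchange them. The linear terms gain $(z'-z)(y-y')\ge0$. The new displacements $y'-v$ and $y-v'$ lie between the old ones and have the same sum. By convexity the total penalty does not increase, so the exchanged points are also maximizers.

**Part 2: Pooling.** The optimal rules on the support of $\mu$ form a nonempty compact set. Choose one that minimizes $\mathbb E_\mu q^2$. Suppose that $q(v)>q(v')$ for support points $v<v'$. Replace both values by their $\mu$-weighted mean $\bar q$, and put
$$d=\mu(v)(q(v)-\bar q)=\mu(v')(\bar q-q(v'))>0.$$

Fix $\theta$ and a penalty. The new arguments of $\psi$ are $z=h_\theta(v)-\bar q$ and $z'=h_\theta(v')-\bar q\ge z$. Take $y\le y'$ from (P3). Using these same points at the old arguments shows that the old value of $\mathbb E_\mu\psi$ is at least the new value plus $d(y'-y)\ge0$. The first term of (1) is unchanged.

The new rule is therefore optimal and has smaller $\mathbb E_\mu q^2$, a contradiction. So $q$ is nondecreasing on the support, and it extends to a nondecreasing rule on $[0,1]$. ∎

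## B Proof of Lemma 2

On $Z$, both $a$ and $b$ are positive, $a$ is nondecreasing, $b$ is nonincreasing, and $a(t)=b(t)=\alpha$. Put
$$A(q)=\mathbb E_\mu[(1-q)a\mathbf 1_Z],\qquad B(q)=\mathbb E_\mu[qb\mathbf 1_Z].$$

Let $y(v)=v$ outside $Z$. Taking $y=t+a$ on $Z$ and $\theta=t-\alpha$ gives regret at least $A(q)$. Taking $y=t-b$ on $Z$ and $\theta$ just below $t+\alpha$ gives regret at least $B(q)$. Hence, for every $s\in[0,1]$,
$$\mathrm{Reg}(q;\mu)\ge sA(q)+(1-s)B(q)\ge\mathbb E_\mu[\min\{sa,(1-s)b\}\mathbf 1_Z].\tag{2}$$

Now suppose that $q=0$ to the left of $Z$ and $q=1$ to its right. Predictions outside $Z$ then contribute at most zero to the regret, so
$$\mathrm{Reg}_\theta(q;\mu)\le\mathbb E_\mu\Big[\big((1-q)a\mathbf 1[v>\theta]+qb\mathbf 1[v\le\theta]\big)\mathbf 1_Z\Big].\tag{3}$$

If $\mu(Z)=0$ we are done. Otherwise, start with $q=0$ on $Z$ and raise it continuously to 1, one level set at a time, from the top. At some point $A(q)=B(q)$. At that point there is $v_0\in Z$ such that $q=0$ below $v_0$ and $q=1$ above it.

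For every $\theta$, one of the two terms in (3) vanishes. Thus $\mathrm{Reg}(q;\mu)\le A(q)=B(q)$. Choose $s$ with $sa(v_0)=(1-s)b(v_0)$. By the monotonicity of $a$ and $b$, both inequalities in (2) are then equalities. ∎

## C Proof of Theorem 1

### C.1 Finite $r$

**Part 1: The upper bound.** Let $(y,\theta)$ attain $M=\mathrm{Reg}(h_t;\mu)$, and let $q$ be any rule. Put $x=y-t$ where $v\le t$, and $x=t-y$ where $v>t$. In both cases $x\le1-t$. The same pair $(y,\theta)$ gives
$$\mathrm{Reg}(q;\mu)\ge M-\mathbb E_\mu[\,|q-h_t|\,x_+].$$

Define a second curve by $y'=v$ where $x\le0$, and $y'=t-\frac{t}{1-t}(y-t)$ where $x>0$. In the latter case $y'\in[0,2t]$, and
$$|y'-v|\le|v-t|+x=|y-v|.$$
So $y'$ is admissible. Comparing $q$ with $h_t$ under $y'$ gives
$$\mathrm{Reg}(q;\mu)\ge\frac{t}{1-t}\,\mathbb E_\mu[\,|q-h_t|\,x_+].$$
The two lower bounds together yield $M\le\mathrm{Reg}(q;\mu)/t$.

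**Part 2: The lower bound.** If $\mu$ is the point mass at 0, every admissible curve has $y(0)\le\alpha<t$, so $\mathrm{OPT}(\mu)=0$. Any rule with a finite competitive ratio therefore has $q(0)=0$.

Now put mass $w$ at 0 and mass $1-w$ at 1. Choose $0<w\le\alpha^r$ small enough that $(1-w)^{1/r}(1-t)\ge\alpha$. The curve $y\equiv1$ is admissible, so $\mathrm{Reg}(q;\mu)\ge w(1-t)$.

Every admissible curve has $y(1)\ge t$. Hence the rule that always treats at 1, and treats at 0 with probability $1-t$, has regret at most $wt(1-t)$. The ratio is at least $1/t=R$. ∎

### C.2 Maximum calibration error

**Part 1: The threshold.** For $q=h_t$, the integrand in (3) is at most $\min\{a,b\}$ on $Z$. Taking $s=1/2$ in (2) gives a ratio of at most 2. On the point mass at $t$, the regret of $h_t$ is $\alpha$ and the optimum is $\alpha/2$.

**Part 2: A rule with ratio $3/2$.** Let $q=0$ to the left of $Z$ and $q=1$ to its right, on the whole real line. On $Z$, let
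$$q=\frac{a}{2b}\quad(v\le t),\qquad q=1-\frac{b}{2a}\quad(v>t).$$
This rule is nondecreasing. Since $\frac a{2b}+\frac b{2a}\ge1$, we have $qb\le a/2$ and $(1-q)a\le b/2$ throughout $Z$.

Fix $\theta$ and put $\beta=q(\theta)$. For $v>\theta$, the integrand in (3) is at most $\min\{(1-\beta)a,b/2\}$. For $v\le\theta$, it is at most $\min\{a/2,\beta b\}$. In both cases it is at most
$$\min\big\{\max\{1-\beta,\tfrac12\}\,a,\ \max\{\beta,\tfrac12\}\,b\big\}.$$
The two coefficients sum to at most $3/2$. By (2), $\mathrm{Reg}_\theta(q;\mu)\le\frac32\mathrm{OPT}(\mu)$.

**Part 3: No rule does better.** Let $q$ have finite ratio $C$, and suppose that $q(t)\le1/2$. For $0<\delta<\alpha$, let $v=t-\alpha+\delta$, so that $a(v)=\delta$ and $b(v)\ge\alpha$. The point mass at $v$ has optimum at most $\delta$. Hence $q(v)\le C\delta/\alpha$.

Put mass $w$ at $t$ and mass $w\alpha/\delta$ at $v$, with $w$ chosen so that they sum to 1. Treating at $t$ but not at $v$ has regret at most $w\alpha$, by (3). On the other hand,
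$$A(q)\ge w\alpha\left(\tfrac32-C\delta/\alpha\right).$$
Letting $\delta\to0$ gives $C\ge3/2$.

If $q(t)>1/2$, use $v=t+\alpha-\delta$, where $b(v)=\delta$ and $a(v)\ge\alpha$. The same argument applies with $1-q$ and $B$ in place of $q$ and $A$. ∎

## D Proof of Theorem 2

### D.1 The upper bound

For a distribution $\mu$, define
$$W_\mu(u)=\mathbb E_\mu\big[(v-t)_+\mathbf 1[v\le u]\big],\qquad S_\mu(u)=\mathbb E_\mu\big[(v-t)_+^2\mathbf 1[v\le u]\big].$$

**Part 1: Shifting a rule.** Rank the population from the highest prediction to the lowest. For $s\in[0,1)$, let $v_\mu(s)$ be the prediction $v$ with
$$\mu((v,1])\le s<\mu([v,1]).$$
Given a nondecreasing rule $q$, put $Q(s)=q(v_\mu(s))$ for $s\in[0,1)$, and $Q(s)=1$ for $s<0$. The function $Q$ is nonincreasing. For $\eta>0$, the *shift of $q$ with respect to $\mu$* is
$$q^+(v)=\int_0^1Q\Big((1-u)\,\mu((v,1])+u\,\mu([v,1])-2\eta\Big)\,du .$$
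This is a nondecreasing rule on all of $[0,1]$. It satisfies $q^+\ge q$ on the support of $\mu$, and
$$\mathbb E_\mu[q^+-q]=\int_0^1\big(Q(s-2\eta)-Q(s)\big)\,ds\le2\eta.\tag{4}$$

**Lemma 4.** Suppose that $|\mu(I)-\nu(I)|\le\eta$ for every interval $I$. Then, for every $\theta$,
$$\mathrm{Reg}_\theta(q^+;\nu)\le\mathrm{Reg}_\theta(q;\mu)+5t\eta+2\sup_{u\le\theta}|W_\mu(u)-W_\nu(u)|.$$

*Proof.* Fix a penalty. We compare three parts of (1).

*The linear term.* The expectations of a monotone $[0,1]$-valued function under $\mu$ and $\nu$ differ by at most $\eta$. Apply this to $q^+$ and $h_\theta$, and use (4):
$$t\,\mathbb E_\nu[q^+-h_\theta]\le t\,\mathbb E_\mu[q-h_\theta]+4t\eta .$$

*Predictions above $\theta$.* The hypothesis and the monotonicity of $Q$ give
$$1-q^+(v)\le\int_0^1\Big[1-Q\big((1-u)\,\nu((v,1])+u\,\nu([v,1])-\eta\big)\Big]du .$$
By (P1) and Jensen's inequality on each level set of $\nu$,
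$$\mathbb E_\nu\big[\psi(v,1-q^+)\mathbf 1[v>\theta]\big]\le\int_0^{\nu((\theta,1])}\psi\big(v_\nu(s),1-Q(s-\eta)\big)\,ds .$$
The integrand vanishes for $s<\eta$. For $s\ge\eta$ and $v=v_\nu(s)$, we have
$$s-\eta<\nu([v,1])-\eta\le\mu([v,1]),$$
so $v_\nu(s)\le v_\mu(s-\eta)$. Also $\nu((\theta,1])-\eta\le\mu((\theta,1])$. By (P1), the integral is therefore at most
$$\int_0^{\mu((\theta,1])}\psi\big(v_\mu(s),1-Q(s)\big)\,ds=\mathbb E_\mu\big[\psi(v,1-q)\mathbf 1[v>\theta]\big].$$
This part incurs no error.

*Predictions at most $\theta$.* By (P2), $\psi(v,-q^+(v))=-vg(v)$ for a nondecreasing $g$ with values in $[0,1]$. Write
$$vg(v)=\min\{v,t\}\,g(v)+(v-t)_+\,g(v),$$
and restrict both summands to $v\le\theta$.

The first summand lies in $[0,t]$, and its superlevel sets are intervals. Its expectations under $\mu$ and $\nu$ therefore differ by at most $t\eta$.

For the second, write $g=\int_0^1\mathbf 1[g>x]\,dx$. Each set $\{v\le\theta:g(v)>x\}$ is empty or an interval ending at $\theta$. So the expectations differ by at most $2\sup_{u\le\theta}|W_\mu(u)-W_\nu(u)|$.

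Finally, (P2) gives $\psi(v,-q^+(v))\le\psi(v,-q(v))$ on the support of $\mu$. Add the three comparisons and take the infimum over penalties. ∎

**Part 2: Restricting the benchmark.** Put $\kappa=tK$ and $\sigma^2=t^2K^{2-\bar r}$. Call $\theta$ *relevant for $\nu$* if $\theta\le t+\kappa$ and $S_\nu(\theta)\le\sigma^2$.

**Lemma 5.** For every $q$ and $\nu$,
$$\mathrm{Reg}(q;\nu)\le\max_{\theta\text{ relevant for }\nu}\mathrm{Reg}_\theta(q;\nu)+\varepsilon t.$$

*Proof.* Fix an admissible $y$. Then $\|y-v\|_{L_{\bar r}(\nu)}\le\alpha<t$. For $\theta'>t+\kappa$,
$$U(h_{\theta'})-U(h_{t+\kappa})=\mathbb E_\nu\big[(t-y)\mathbf 1[t+\kappa<v\le\theta']\big]\le t\,\nu(|y-v|>\kappa).$$
If $K=R$, then $\kappa=1$ and the right side is zero. Otherwise Markov's inequality bounds it by $tK^{-\bar r}=\varepsilon t$.

Let $\theta$ maximize $U(h_\theta)$ over $\theta\le t+\kappa$. It remains to show that $S_\nu(\theta)\le\sigma^2$. This is clear if $\theta\le t$. Otherwise, optimality gives
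$$\mathbb E_\nu\big[(t-y)\mathbf 1[u<v\le\theta]\big]\ge0\qquad\text{for all }u\in[t,\theta).$$
Let
$$f=(v-t)\mathbf 1[t<v\le\theta],\qquad g=(v-t)_+^{\bar r-1}\mathbf 1[t<v\le\theta].$$
On the support of $\nu$, the function $g$ is a nonnegative combination of the indicators above. Hence $\mathbb E_\nu[g(t-y)]\ge0$. Hölder's inequality now gives
$$\mathbb E_\nu f^{\bar r}=\mathbb E_\nu[g(v-t)]\le\mathbb E_\nu[g(v-y)]\le t\,(\mathbb E_\nu f^{\bar r})^{1-1/\bar r}.$$
Thus $\mathbb E_\nu f^{\bar r}\le t^{\bar r}$. Since $f\le\kappa$, we conclude that $S_\nu(\theta)=\mathbb E_\nu f^2\le\kappa^{2-\bar r}t^{\bar r}=\sigma^2$. ∎

**Part 3: Sampling.** Let $\hat\mu$ be the empirical distribution of $n\ge500N$ draws. Note that $N=\sigma^2/(\varepsilon t)^2\ge\varepsilon^{-2}$. For any function $w$,
$$\mathbb E\sup_u\Big((\mathbb E_{\hat\mu}-\mathbb E_\mu)\big[w(v)\mathbf 1[v\le u]\big]\Big)^2\le\frac{16\,\mathbb E_\mu w^2}{n}.\tag{5}$$
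Indeed, symmetrization with random signs costs a factor of 4. Conditional on the sorted sample, Doob's $L_2$ inequality for the signed partial sums costs another factor of 4.

Let $T=\{u\le t+\kappa:S_\mu(u)\le2\sigma^2\}$. This set is closed downward. Consider three events.

1. *Every interval $I$ has $|\hat\mu(I)-\mu(I)|\le2\varepsilon$.* By (5) with $w=1$, this fails with probability at most $16/500$.

2. *Every $u\in T$ has $|W_{\hat\mu}(u)-W_\mu(u)|\le\varepsilon t$.* Apply (5) to $w=(v-t)_+\mathbf 1[v\in T]$, which has $\mathbb E_\mu w^2\le2\sigma^2$. The failure probability is at most $32/500$.

3. *Every threshold relevant for $\hat\mu$ lies in $T$.* This is automatic unless some $u\le t+\kappa$ has $S_\mu(u)>2\sigma^2$. In that case take the least such $u$. It suffices that $S_{\hat\mu}(u)>\sigma^2$. The summands of $S_{\hat\mu}(u)$ lie in $[0,\kappa^2]$, so its variance is at most $\kappa^2S_\mu(u)/n$. By Chebyshev's inequality, the failure probability is at most
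$$\frac{4\kappa^2}{nS_\mu(u)}\le\frac{2K^{\bar r}}{n}\le\frac{2}{\varepsilon n}\le\frac2{500}.$$

With probability at least $9/10$, all three events hold. Every threshold relevant for $\mu$ or for $\hat\mu$ then lies in $T$. Take $\eta=2\varepsilon$. By Lemmas 4 and 5, for either ordering $(\nu_1,\nu_2)$ of $\mu$ and $\hat\mu$, and every nondecreasing $q$,
$$\mathrm{Reg}(q^+;\nu_2)\le\mathrm{Reg}(q;\nu_1)+13\varepsilon t,\tag{6}$$
where the shift is taken with respect to $\nu_1$.

Apply (6) to a nondecreasing optimal rule for $\mu$, which exists by Lemma 1. This gives $\mathrm{OPT}(\hat\mu)\le\mathrm{OPT}(\mu)+13\varepsilon t$.

The learner takes a nondecreasing optimal rule for $\hat\mu$ and outputs its shift $\hat q$ with respect to $\hat\mu$. By (6) in the other direction,
$$\mathrm{Reg}(\hat q;\mu)\le\mathrm{OPT}(\hat\mu)+13\varepsilon t\le\mathrm{OPT}(\mu)+26\varepsilon t .$$
Replacing $\varepsilon$ by $\varepsilon/26$ multiplies $N$ by at most $26^3$. This proves (a). ∎

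### D.2 The lower bound

**Part 1: Two incompatible worlds.** We will construct distributions $\mu_0,\mu_1$ on three predictions $v_1<v_2<1$, and curves $y_0,y_1$ admissible for them. For some numbers $0\le B_0\le B_1\le A$ with $B_1-B_0\ge5\varepsilon t$, they will satisfy the following conditions.

**(C1)** Every $y$ admissible for $\mu_i$ has
$$\mu_i(v_1)\,|y(v_1)-t|\le A,\qquad\mu_i(v_2)\,(t-y(v_2))\le B_i,\qquad y(1)\ge t.$$

**(C2)** $\mu_0(v_1)(y_0(v_1)-t)=A$ and $\mu_0(v_2)(y_0(v_2)-t)\ge B_1$.

**(C3)** $\mu_1(v_1)(t-y_1(v_1))=A$ and $\mu_1(v_2)(t-y_1(v_2))=B_1$.

We first derive the lower bound from these conditions. Consider the rule that always treats at $v_2$ and at 1, and treats at $v_1$ with probability $x=(A-B_i)/(2A)$. By (C1), its regret on $\mu_i$ is at most $(1-x)A$ against $\theta<v_1$. It is at most $xA+B_i$ against every other threshold. Thus
$$\mathrm{OPT}(\mu_i)\le(A+B_i)/2.$$

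Now let $q$ be any rule. In the world $(\mu_0,y_0)$, its regret against treating everyone is at least
$$(1-q(v_1))A+(1-q(v_2))B_1.$$
In the world $(\mu_1,y_1)$, its regret against $h_{v_2}$ is at least
$$q(v_1)A+q(v_2)B_1.$$
These two bounds sum to
$$A+B_1\ \ge\ \mathrm{OPT}(\mu_0)+\mathrm{OPT}(\mu_1)+\tfrac52\varepsilon t .$$
So no rule has regret at most $\mathrm{OPT}(\mu_i)+\varepsilon t$ in both worlds.

If a learner succeeds, the laws of its sample in the two worlds must therefore be at total variation distance at least $4/5$. Write $\chi^2=\chi^2(\mu_1\|\mu_0)$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, that distance is at most $\sqrt{n\chi^2/2}$. Hence
$$n\ge1/\chi^2.\tag{7}$$

**Part 2: The construction for finite $r$.** Let $\varepsilon_0=(\rho/4)^r/10$, and put
$$k=\begin{cases}\min\{R/4,\ \tfrac\rho2(10\varepsilon)^{-1/r}\}&r<2,\\[2pt] 1/2&r\ge2,\end{cases}\qquad\delta=5\varepsilon\Big(\frac{2k}{\rho}\Big)^r .$$
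For $\varepsilon\le\varepsilon_0$ we have $\delta\le1/2\le k\le R/4$.

Take $v_1=0$ and $v_2=(1+k)t\le3/4$. Both distributions put mass $(\rho/2)^r$ at 0. Their masses at $v_2$ are
$$w_0=\Big(\frac\rho k\Big)^r,\qquad w_1=\Big(\frac{\rho}{k+\delta}\Big)^r.$$
Both are at most $1/4$. The remaining mass, which is at least $1/2$, lies at 1.

On a level set of mass $w$, an admissible curve has $|y(v)-v|\le\rho t\,w^{-1/r}$. Therefore:

- Under either distribution, $y(0)\le2t$ and $y(1)\ge1-2\alpha>t$.
- Under $\mu_0$, $y(v_2)\ge t$.
- Under $\mu_1$, $y(v_2)\ge(1-\delta)t$.

So (C1) holds with
$$A=(\rho/2)^rt,\qquad B_0=0,\qquad B_1=w_1\delta t.$$
Since $(\rho/(2k))^r\le w_1\le(\rho/k)^r$, we have
$$5\varepsilon t\le B_1\le5\cdot2^r\varepsilon t\le A.$$

Let $y_0(0)=2t$ and $y_1(v_2)=(1-\delta)t$, and let both curves equal $v$ elsewhere. Each has calibration error exactly $\alpha$ under its own distribution. Condition (C3) is immediate, and (C2) follows from $w_0kt\ge w_1\delta t$.

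Finally, $1-w_1/w_0=1-(1+\delta/k)^{-r}\le r\delta/k$. Hence
$$\chi^2=(w_0-w_1)^2\Big(\frac1{w_0}+\frac1{\mu_0(1)}\Big)\le2w_0\Big(\frac{r\delta}k\Big)^2=50r^2\Big(\frac4\rho\Big)^r\varepsilon^2k^{r-2}.$$
For $r<2$ we have $k\ge\rho K/20$, and for $r\ge2$ we have $k=1/2$. In both cases (7) gives $n\ge cN$.

**Part 3: The construction for MCE.** Let $\varepsilon_0=\rho/40$. Take $v_1=t$, with mass $1/4$. Take $v_2=t+\alpha/2$, with masses $w_0=1/4$ and $w_1=1/4+10\varepsilon/\rho\le1/2$. Put the remaining mass at 1.

At $v_1$ and $v_2$, let $y_0=v+\alpha$ and $y_1=v-\alpha$. Let both curves equal 1 at 1. Then (C1)–(C3) hold with $A=\alpha/4$ and $B_i=w_i\alpha/2$, and $B_1-B_0=5\varepsilon t$. Here $\chi^2=600\varepsilon^2/\rho^2$, so (7) proves (b). ∎

## E Proof of Proposition 3

**(i)** The incompatibility in Appendix D.2 uses only the two worlds $(\mu_i,y_i)$. So the laws of the labeled samples in these worlds must be at total variation distance at least $4/5$.

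Replacing $y_i$ by the calibrated curve changes the law of $n$ labeled samples by at most $n\,\mathbb E_{\mu_i}|y_i-v|\le n\alpha$. After this replacement, labels have the same conditional law in both worlds. Therefore
$$4/5\le\sqrt{n\chi^2/2}+2n\alpha .$$
Since $\alpha=\rho/R$ and $1/\chi^2\ge cN$, we get $n=\Omega(\min\{N,R\})$.

**(ii)** In the construction for $r=1$, reduce the mass at 0 to $(\alpha-B_1/2)/(2t)$, and move the difference to 1. The bound on $\chi^2$ still holds. Since $B_1\le\alpha/2$ and $t\le1/4$, the mass at 0 is at least $\alpha$, so the whole calibration budget can be spent there.

The largest gain and loss from treating that level set are now
$$A^+=\alpha/2+B_1/4,\qquad A^-=\alpha/2-B_1/4.$$
On $\mu_i$, treating everyone has regret $A^-+B_i$. Every other threshold rule has regret at least $A^+$, with equality for $h_0$.

Thus treating everyone is better than every other threshold rule by at least $B_1/2$ on $\mu_0$. It is worse than $h_0$ by $B_1/2$ on $\mu_1$. Since $B_1/2>\varepsilon t$, no threshold succeeds on both distributions, and (7) applies. ∎
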